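# Online Portfolio Selection with Ranking Predictions: One Strategy Nearly Matches Every Monotone, Order-Invariant Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Before each of $n$ periods, an investor receives a predicted ranking of $m$ assets. We ask how wealth should depend on the prediction error, without fixing a measure of error. We consider every attainable wealth guarantee that depends only on the returns listed in predicted order, ignores the order of the periods, and does not decrease when a forecast is corrected. For frictionless long-only trading with a known horizon, one strategy attains all of these guarantees at once, up to a factor $\exp(O(\rho\log^3(mn)))$. Here $\rho=\min\{m,n^{1/3},(\kappa n)^{1/4}\}$, and $\kappa\le\infty$ bounds the ratio of the best to the worst return within a period. For $\kappa\ge2$, a factor $\exp(\Omega(\rho))$ is unavoidable. The strategy has a randomized polynomial-time implementation, never falls below the geometric mean of the assets, and earns a $(1-1/n)/m$ fraction of the hindsight optimum under perfect forecasts. The proof shows that, up to a factor of the same form, the envelope of all guarantees is the wealth of the best constant rank-matching portfolio.

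## 1 Introduction

A learning-augmented algorithm is usually tested at two extremes, perfect predictions and hostile ones. Financial forecasts lie between the two, so the useful question is how much wealth an imperfect forecast can secure. An answer seems to require a choice of error measure. One could count inversions, count missed winners, or weight mistakes by the money they cost, and each choice might call for its own algorithm. For ranking forecasts, we show that the choice is almost unnecessary.

**Literature review.** Cover's universal portfolio [1] competes with the best constant-rebalanced portfolio, and Cover and Ordentlich [2] add side information. Their logarithmic regret grows linearly with the number of assets, as does that of the efficient algorithm VB-FTRL [3]. Exponentiated gradient [4] depends only logarithmically on the number of assets, but it needs bounded returns and its regret is of order $\sqrt n$.

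Zhang, Zhao and Zomaya [5] introduced the model studied here. Their algorithm, RAM, assigns larger weights to assets with better predicted ranks. It always earns the geometric mean of the assets, and it earns a $1/m$ fraction of the hindsight optimum when forecasts are perfect. Between these extremes, their error measure is computed from RAM's own weights. The resulting identity describes RAM but does not say what another strategy could achieve.

Elsewhere in the study of algorithms with predictions, Im et al. [6] propose monotonicity as a requirement on error measures. Angelopoulos et al. [7] decide whether a prescribed error profile is attainable in one-way trading. Skachkov et al. [8] obtain one caching algorithm with optimal error dependence, up to constants, for every fixed power loss. Our notion of optimality is closest to the order-oblivious instance optimality of Afshani, Barbay and Chan [9].

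Our benchmark is also related to shape-constrained estimation. When only one asset pays in each period, competing with it amounts to compressing a monotone source. Shamir [10] found the exponent $1/3$ for that problem; see also [11]. The same exponent governs online isotonic regression [12]. These works neither compare error-dependent guarantees nor give efficient strategies for general return vectors.

This leads to our question:

*Can one portfolio be nearly optimal for every measure of ranking error?*

**Problem statement.** Fix $m,n\ge2$, both known to the investor. In period $i$ she sees a permutation $\sigma(i)$ of the assets, chooses nonnegative weights that sum to one, and then observes the return vector $\mathbf x(i)$. As in [5], let $y_j(i)=x_{\sigma(i)_j}(i)$ be the return of the asset predicted to be $j$-th best. We index weights by predicted rank, so that terminal wealth is

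$$S_n=\prod_{i=1}^n\mathbf b(i)\cdot\mathbf y(i).$$

For $1<\kappa<\infty$, let $\mathcal X_\kappa$ be the set of positive vectors whose largest entry is at most $\kappa$ times the smallest. Let $\mathcal X_\infty$ be the set of all nonzero nonnegative vectors. The benchmarks of [5] are

$$S_n^{\rm OPT}=\prod_i\max_jy_j(i),\qquad S_n^{\rm GM}=\prod_{i,j}y_j(i)^{1/m}.$$

A *correction* swaps two adjacent entries $y_j<y_{j+1}$, and so repairs one mistake in a forecast. We write $\mathbf z\succeq\mathbf y$ if $\mathbf z$ results from $\mathbf y$ by zero or more corrections. A *guarantee* is a function $\Phi:\mathcal X_\kappa^n\to[0,\infty)$ of $\mathbf y^n=(\mathbf y(1),\dots,\mathbf y(n))$ with three properties.

- **(G1) Order invariance.** Permuting the periods does not change $\Phi$.
- **(G2) Monotonicity.** A correction in any period does not decrease $\Phi$.
- **(G3) Attainability.** Some strategy has $S_n\ge\Phi(\mathbf y^n)$ on every input with returns in $\mathcal X_\kappa$.

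The strategy in (G3) may be tailored to $\Phi$ and may use unlimited computation. We may assume it is deterministic, since splitting capital among the realizations of a randomized strategy earns its expected wealth. We may also assume it sees only the past vectors $\mathbf y(i)$, by running it on the input with identity rankings and returns $\mathbf y(i)$.

Both endpoint bounds of [5] are guarantees. So is the minimum wealth of an arbitrary strategy over all reorderings and corrections of $\mathbf y^n$.

Let $\mathcal M$ be the set of portfolios with $b_1\ge\dots\ge b_m$. A strategy is *rank-matching* if it always plays in $\mathcal M$. Define

$$S_n^*=\max_{\mathbf b\in\mathcal M}\prod_{i=1}^n\mathbf b\cdot\mathbf y(i),\qquad \Lambda=\lceil\log_2(mn)\rceil+2,\qquad \rho=\min\{m,\ n^{1/3},\ (\kappa n)^{1/4}\}.$$

Constants in $O(\cdot)$ are absolute.

**Our contribution.** We construct a strategy, Universal Rank Matching (URM), that depends only on $m$ and $n$. For every $\kappa$ and every guarantee $\Phi$ on $\mathcal X_\kappa^n$,

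$$S_n^{\rm URM}\ \ge\ e^{-O(\Lambda^3\rho)}\,\Phi(\mathbf y^n)\qquad\text{for all }\mathbf y^n\in\mathcal X_\kappa^n .$$

The result has three parts.

1. **The envelope of all guarantees.** Rank matching loses nothing (Lemma 2.1). No guarantee exceeds $S_n^*$ by more than a factor determined by the minimax regret against $S_n^*$ (Theorem 2.2).
2. **An efficient strategy.** URM has regret $O(\Lambda^3\rho)$ against $S_n^*$ and a randomized polynomial-time implementation. It keeps RAM's floor exactly and RAM's consistency up to a factor $1-1/n$ (Theorem 2.4).
3. **Matching lower bounds.** For $\kappa\ge2$, every strategy falls short of some guarantee by a factor $e^{\Omega(\rho)}$ (Theorem 3.1). Dropping (G1), dropping (G2), or allowing guarantees to name assets can make the loss exponential in $n$ (Proposition 3.2).

Thus, for a market with $n^{1/3}\le m\le\mathrm{poly}(n)$ assets, not knowing the error measure costs $n^{1/3}$ in log-wealth, up to logarithmic factors. With bounded returns it costs $n^{1/4}$. The exponent $1/3$ is expected from [10]. To our knowledge, the envelope theorem, the exponent $1/4$, and the polynomial-time regret bounds are new.

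## 2 Portfolios for every error measure

**RAM misses attainable guarantees.** Take two assets, one of which doubles while the other halves in each period. Suppose the forecast is right for $0.6n$ periods and then wrong for $0.4n$. RAM's two holdings end at $\frac12 2^{\pm0.2n}$, so its wealth is below $1.15^n$. The fixed rank weights $(2/3,1/3)$ earn $3/2$ when the forecast is right and $1$ when it is wrong. They guarantee $1.5^{0.6n}>1.27^n$ for every order of the periods.

**Rank matching loses nothing.** The permutation layer of [5] can nevertheless be added to any strategy.

**Lemma 2.1.** *For every strategy $\mathsf A$ there is a rank-matching strategy $\mathsf A^\downarrow$ with the following property. For every $\mathbf y^n$ there is $\mathbf z^n$ such that $\mathbf z(i)\succeq\mathbf y(i)$ for all $i$ and*

$$S_n^{\mathsf A^\downarrow}(\mathbf y^n)\ge S_n^{\mathsf A}(\mathbf z^n).$$

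*The conversion takes polynomial time.*

*Proof.* Let $\mathbf b^\downarrow$ be $\mathbf b$ sorted in nonincreasing order. We claim that for all $\mathbf b$ and $\mathbf y$ there is $\mathbf z\succeq\mathbf y$ with $\mathbf b\cdot\mathbf z\le\mathbf b^\downarrow\cdot\mathbf y$.

Induct on the number of pairs $j<k$ with $b_j<b_k$. If there are none, take $\mathbf z=\mathbf y$. Otherwise choose $j$ with $b_j<b_{j+1}$, and let $\tau$ swap coordinates $j$ and $j+1$. By induction, some $\mathbf z'\succeq\mathbf y$ satisfies $(\tau\mathbf b)\cdot\mathbf z'\le\mathbf b^\downarrow\cdot\mathbf y$.

- If $z'_j\ge z'_{j+1}$, then $\mathbf b\cdot\mathbf z'\le(\tau\mathbf b)\cdot\mathbf z'$, and we take $\mathbf z=\mathbf z'$.
- Otherwise $\mathbf z=\tau\mathbf z'$ is a correction of $\mathbf z'$, and $\mathbf b\cdot\mathbf z=(\tau\mathbf b)\cdot\mathbf z'$.

This proves the claim and finds $\mathbf z$ in $O(m^2)$ steps.

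Now simulate $\mathsf A$. When it proposes $\mathbf b$, play $\mathbf b^\downarrow$. After observing $\mathbf y$, report the vector $\mathbf z$ to the simulation. ∎

In particular, if $\mathsf A$ attains a wealth bound that satisfies (G2), then so does $\mathsf A^\downarrow$.

### 2.1 The envelope of all guarantees

Fix $m$ and $\kappa$. Let $R_k$ be the infimum of all $r$ such that some strategy has $S_k\ge e^{-r}S_k^*$ throughout $\mathcal X_\kappa^k$.

A strategy tailored to one guarantee may know the entire multiset of return vectors in advance, and may count cards as they appear. The next theorem bounds this advantage.

**Theorem 2.2.** *For every $\kappa\in(1,\infty]$ and every $\mathbf y^n\in\mathcal X_\kappa^n$,*

$$S_n^*(\mathbf y^n)\ \le\ \sup_{\Phi}\Phi(\mathbf y^n)\ \le\ S_n^*(\mathbf y^n)\,\exp\Big(\sum_{k=1}^n\frac{R_k}{k}\Big),$$

*where the supremum is over all guarantees on $\mathcal X_\kappa^n$.*

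*Proof.* For $\mathbf b\in\mathcal M$, the function $\Phi_{\mathbf b}=\prod_i\mathbf b\cdot\mathbf y(i)$ is a guarantee. This gives the first inequality.

For the second, fix a guarantee $\Phi$ and a sequence with $\Phi(\mathbf y^n)>0$. By Lemma 2.1, some rank-matching strategy $\mathsf A$ attains $\Phi$. Let $\mathbf b^*$ attain $S_n^*>0$, and put

$$\ell_i(\mathbf b)=\ln\frac{\mathbf b\cdot\mathbf y(i)}{\mathbf b^*\cdot\mathbf y(i)},\qquad G(D)=\max_{\mathbf b\in\mathcal M}\sum_{i\in D}\ell_i(\mathbf b)\quad\text{for }D\subseteq[n].$$

First-order optimality of $\mathbf b^*$ on the convex set $\mathcal M$ gives

$$\frac1n\sum_{i=1}^ne^{\ell_i(\mathbf b)}\le1\qquad\text{for all }\mathbf b\in\mathcal M.\tag{1}$$

Present the periods to $\mathsf A$ in uniformly random order. When $k$ periods remain, their index set $D_k$ is a uniform $k$-subset of $[n]$. Given the past, the portfolio of $\mathsf A$ is a fixed element of $\mathcal M$, and the next index is uniform on $D_k$. The conditional expected log-return relative to $\mathbf b^*$ is therefore at most $G(D_k)/k$. By (G1) and (G3),

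$$\ln\frac{\Phi(\mathbf y^n)}{S_n^*(\mathbf y^n)}\le\sum_{k=1}^n\frac{\mathbb E\,G(D_k)}k .$$

It remains to show that $\mathbb E\,G(D_k)\le R_k$. We first pass to sampling with replacement, following Hoeffding [13]. Draw $i_1,\dots,i_k$ independently and uniformly from $[n]$. Extend the set of their values to a $k$-set $D$ by adding uniformly random unused indices. By symmetry $D$ is uniform, and, given $D$, each of its elements appears once on average among the draws. If $\mathbf b_D$ attains $G(D)$, then

$$\mathbb E\,G(D)=\mathbb E\sum_{t=1}^k\ell_{i_t}(\mathbf b_D)\le\mathbb E\max_{\mathbf b\in\mathcal M}\sum_{t=1}^k\ell_{i_t}(\mathbf b).$$

Fix $r>R_k$. Since $S_k^*$ satisfies (G2), Lemma 2.1 gives a rank-matching strategy with regret at most $r$. Run it on $\mathbf y(i_1),\dots,\mathbf y(i_k)$, and call its portfolios $\mathbf b(t)$. The last maximum is at most $r+\ln Z$, where

$$Z=\prod_{t=1}^ke^{\ell_{i_t}(\mathbf b(t))}.$$

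Each $\mathbf b(t)$ lies in $\mathcal M$ and is independent of $i_t$, so (1) gives $\mathbb EZ\le1$. Jensen's inequality gives $\mathbb E\ln Z\le0$. Let $r\downarrow R_k$. ∎

### 2.2 Universal rank matching

Theorem 2.2 reduces our question to competing with $S_n^*$. We do so with a mixture of polynomially many log-concave priors. Each prior is adapted to a coarse upper bound $\mathbf w$ on the best weights. The following lemma, proved in Appendix A, supplies these upper bounds.

**Lemma 2.3.** *One can list, in time polynomial in $m$ and $n$, a set $\mathcal W$ of $2^{O(\Lambda)}$ nonincreasing vectors in $[1/(mn),1]^m$ with the following property. For every $\mathbf b\in\mathcal M$ with $b_m\ge1/(mn)$, some $\mathbf w\in\mathcal W$ satisfies*

$$\mathbf w\ge\mathbf b,\qquad\sum_{j=1}^m\frac{w_j^3}{b_j^2}\le20.\tag{2}$$

A *dyadic interval* is a set $\{(t-1)2^s+1,\dots,t2^s\}$ with integers $s\ge0$ and $t\ge1$. Let $\mathcal D$ be the family of those contained in $[m]$. It has fewer than $2m$ members, of at most $\Lambda$ different lengths. Every prefix $[k]$ with $k\le m$ is a disjoint union of at most $\Lambda$ members.

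For $\mathbf w\in\mathcal W$ and $\theta\in\mathbb R^{\mathcal D}$, put $w_I=\min_{j\in I}w_j$ and

$$\mathbf v(\theta)=\sum_{I\in\mathcal D}\theta_Iw_I\mathbf 1_I,\qquad \Theta_{\mathbf w}=\Big\{\theta\in[-4,4]^{\mathcal D}:\ v_j(\theta)\ge\tfrac1{2mn}\text{ for all }j\Big\}.$$

For $\theta\in\Theta_{\mathbf w}$, define

$$\mathbf p_{\mathbf w}(\theta)=\mathbf v(\theta)\,e^{1-\|\mathbf v(\theta)\|_1}.$$

This vector is positive and has total mass at most one.

For $K\in[n]$, set $\epsilon=1/(8\Lambda K)$. Let $\pi_K$ be the law under which the coordinates of $\theta$ are independent with Laplace density $e^{-|s|/\epsilon}/(2\epsilon)$. In period $t$, the *mixture strategy* holds $\mathbf q(t)/\|\mathbf q(t)\|_1$, where

$$\mathbf q(t)=\frac1{n|\mathcal W|}\sum_{\mathbf w\in\mathcal W}\sum_{K=1}^n\int_{\Theta_{\mathbf w}}\mathbf p_{\mathbf w}(\theta)\prod_{i<t}\big(\mathbf p_{\mathbf w}(\theta)\cdot\mathbf y(i)\big)\,\pi_K(d\theta).\tag{3}$$

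We also use VB-FTRL [3, Theorem 1.1]. It runs in polynomial time and has regret $O(m\log(n+m))$ against every constant portfolio, for arbitrary nonnegative returns. We run it on the vectors $\mathbf y(i)$.

> **Algorithm 1: URM**
>
> 1. **Core.** Divide the initial capital among three accounts, with no later transfers. A fraction $1-1/n$ always buys the top-ranked asset. A fraction $1/(2n)$ follows (3), and a fraction $1/(2n)$ follows VB-FTRL.
> 2. **Floor.** Give the core a fraction $1/m$ of the initial capital. Put the rest in an account that holds $(\mathbf 1-\mathbf b)/(m-1)$ whenever the core holds $\mathbf b$.
> 3. **Permutation layer.** Apply Lemma 2.1 to the resulting strategy.

**Why URM works.** A nonincreasing vector has small $\ell_1$-norm in the dyadic representation. Shifting a Laplace prior to that vector is therefore cheap. The remaining noise is symmetric, so it reduces log-wealth only to second order, at a cost of about $K^{-2}$ per period. In a bounded market, noise on different intervals also diversifies, and the cost falls to about $\kappa K^{-3}$. Balancing these costs against a prior cost of about $K$ gives the exponents $1/3$ and $1/4$. Laplace priors on multiscale coefficients are familiar from nonparametric statistics [14]. The vectors $\mathbf w$ let us use them when returns are unbounded and some weights are nearly zero.

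**Theorem 2.4.** *URM is rank-matching and has the following properties.*

1. *For every $\kappa\in(1,\infty]$, every guarantee $\Phi$ on $\mathcal X_\kappa^n$, and every $\mathbf y^n\in\mathcal X_\kappa^n$,*
$$S_n^{\rm URM}\ge e^{-O(\Lambda^3\rho)}\,\Phi(\mathbf y^n).$$
2. *Always $S_n^{\rm URM}\ge S_n^{\rm GM}$. If every forecast is perfect, then $S_n^{\rm URM}\ge\frac{1-1/n}{m}S_n^{\rm OPT}$.*
3. *A randomized implementation uses $\mathrm{poly}(m,n,\log(1/\delta))$ operations on real numbers. It satisfies claim 2 surely and claim 1 with probability at least $1-\delta$.*

The main work is the following regret bound.

**Proposition 2.5.** *For every $\kappa\in(1,\infty]$, the mixture strategy satisfies*

$$\ln(S_n^*/S_n)=O\big(\Lambda^3\min\{n^{1/3},(\kappa n)^{1/4}\}\big)\qquad\text{on }\mathcal X_\kappa^n .$$

*Proof.* Put $F_0=1$ and $F_t=\mathbf q(t)\cdot\mathbf y(t)$. Since $\|\mathbf p_{\mathbf w}\|_1\le1$, we have $\|\mathbf q(t)\|_1\le F_{t-1}$. Hence $S_n\ge F_n$.

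Let $\mathbf b^*$ attain $S_n^*$, and set $\mathbf b=(1-1/n)\mathbf b^*+\mathbf 1/(mn)$. This portfolio earns at least $S_n^*/4$. Choose $\mathbf w$ as in Lemma 2.3. By (2), both $\|\mathbf w\|_1$ and $\sum_jw_j^2/b_j$ are at most $20$. Fix $K\in[n]$.

*Step 1: make room for noise.* Define a vector $\mathbf u$ in one of two ways:

$$\text{(A)}\ \ u_j=\sqrt{b_j^2+w_j^2/K^2},\qquad\qquad\text{(B)}\ \ u_j=\max\{b_j,\,w_j/K\}+\gamma w_j,\quad\gamma=\kappa/K^3 .$$

We use (B) only when $\gamma\le1$. In both cases $\mathbf u$ is nonincreasing and

$$\max\{b_j,\,w_j/K\}\le u_j\le2w_j .$$

In case (A), $u_j-b_j\le w_j^2/(2K^2b_j)$. In case (B), $\max\{b_j,w_j/K\}-b_j\le w_j^3/(K^3b_j^2)$. Therefore

$$\|\mathbf u\|_1-1\le\begin{cases}10/K^2&\text{in case (A)},\\ 40\kappa/K^3&\text{in case (B)}.\end{cases}\tag{4}$$

*Step 2: represent $\mathbf u$.* Write $\mathbf u=\sum_kd_k\mathbf 1_{[k]}$, where $d_k=u_k-u_{k+1}\ge0$ and $u_{m+1}=0$. Partition each prefix $[k]$ into at most $\Lambda$ dyadic intervals. Let $\theta_I^*$ be the sum of $d_k/w_I$ over the prefixes $[k]$ whose partition uses $I$. Then $\mathbf v(\theta^*)=\mathbf u$ and

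$$0\le\theta_I^*\le u_{\max I}/w_{\max I}\le2 .$$

For $I\subseteq[k]$ we have $w_I\ge w_k\ge u_k/2$. Since $u_1\le2$ and $u_m\ge1/(mn)$,

$$\|\theta^*\|_1\le2\Lambda\sum_k\frac{d_k}{u_k}\le2\Lambda\Big(1+\ln\frac{u_1}{u_m}\Big)\le2\Lambda^2.\tag{5}$$

*Step 3: choose the noise.* Call $I$ *coarse* if $|I|w_I>\epsilon$, and *fine* otherwise. Intervals of equal length are disjoint and $\|\mathbf w\|_1\le20$, so at most $20\Lambda/\epsilon$ intervals are coarse. For $\xi\sim\pi_K$, consider the events

$$E_1=\{|\xi_I|\le\epsilon^2\text{ for all coarse }I\},\qquad E_2=\Big\{\sum_{I\ni j}|\xi_I|\le\frac1{2K}\text{ for all }j\Big\}.$$

We have $\pi_K(E_1)\ge(\epsilon/2)^{20\Lambda/\epsilon}=e^{-O(\Lambda^3K)}$. Given $E_1$, the coordinates are independent and satisfy $\mathbb Ee^{|\xi_I|/(2\epsilon)}\le2$. Since $1/(2K)=4\Lambda\epsilon$, Markov's inequality and a union bound give

$$\pi_K(E_2^c\mid E_1)\le m\,2^\Lambda e^{-2\Lambda}\le\tfrac12 .$$

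From now on, condition $\xi$ on $E_1\cap E_2$. This event is invariant under changing the sign of any coordinate, so the $\xi_I$ are centered and uncorrelated. Moreover, $\mathbb E\xi_I^2\le4\epsilon^2$ for fine $I$, and $\xi_I^2\le\epsilon^4$ for coarse $I$. By $E_2$,

$$|v_j(\xi)|\le\frac{w_j}{2K}\le\frac{u_j}2.\tag{6}$$

Thus $\theta=\theta^*+\xi$ lies in $\Theta_{\mathbf w}$. By (5), the density of its law with respect to $\pi_K$ is at most

$$\frac{e^{\|\theta^*\|_1/\epsilon}}{\pi_K(E_1\cap E_2)}=e^{O(\Lambda^3K)}.\tag{7}$$

*Step 4: bound the loss in one period.* Fix a return vector $\mathbf y$, and put

$$a=\mathbf b\cdot\mathbf y,\qquad\bar a=\mathbf u\cdot\mathbf y,\qquad\zeta=\mathbf v(\xi)\cdot\mathbf y .$$

Then $\mathbb E\zeta=0$, $|\zeta|\le\bar a/2$, and $\mathbb E\|\mathbf v(\theta)\|_1=\|\mathbf u\|_1$. Use $\ln(\bar a/a)\ge(\bar a-a)/\bar a$, together with $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$. These give

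$$\mathbb E\ln\frac{\mathbf p_{\mathbf w}(\theta)\cdot\mathbf y}{a}\ \ge\ \frac{\bar a(\bar a-a)-\mathbb E\zeta^2}{\bar a^2}-\big(\|\mathbf u\|_1-1\big).\tag{8}$$

We show that the fraction on the right is nonnegative.

In case (A), the triangle inequality in $\mathbb R^2$ gives $\bar a^2\ge a^2+(\mathbf w\cdot\mathbf y)^2/K^2$. Together with (6), this yields

$$\bar a(\bar a-a)\ge\frac{\bar a^2-a^2}2\ge\frac{(\mathbf w\cdot\mathbf y)^2}{2K^2}\ge\zeta^2 .$$

In case (B), rescale so that $\mathbf y\in[1,\kappa]^m$, and put $y_I=\sum_{j\in I}y_j$. Fine intervals have $w_Iy_I\le\kappa\epsilon$, and coarse intervals have $w_Iy_I\le20\kappa$. Since $\epsilon\le1/5$, both kinds satisfy $(\mathbb E\xi_I^2)\,w_Iy_I\le4\kappa\epsilon^3$. Hence

$$\mathbb E\zeta^2=\sum_I(\mathbb E\xi_I^2)(w_Iy_I)^2\le4\kappa\epsilon^3\Lambda\,(\mathbf w\cdot\mathbf y)\le\gamma\,(\mathbf w\cdot\mathbf y)\le\bar a(\bar a-a).$$

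The last inequality uses $\bar a\ge1$ and $\bar a-a\ge\gamma\,\mathbf w\cdot\mathbf y$.

*Step 5: sum over the periods.* Keep only the term $(\mathbf w,K)$ of $F_n$, at a cost of $\ln(n|\mathcal W|)=O(\Lambda)$. Change measure using (7), apply Jensen's inequality, and sum (8). By (4),

$$\ln\frac{S_n^*}{F_n}\le O(\Lambda^3K)+\begin{cases}10n/K^2&\text{in case (A)},\\ 40\kappa n/K^3&\text{in case (B)}.\end{cases}$$

If $\kappa\ge n^{1/3}$, use (A) with $K=\lceil n^{1/3}\rceil$. Otherwise use (B) with $K=\lceil(\kappa n)^{1/4}\rceil$. In that case $K\ge\kappa$, so $\gamma\le1$ as required. ∎

*Proof of Theorem 2.4.* The permutation layer feeds steps 1 and 2 a corrected sequence $\mathbf z^n$. Corrections preserve $\mathcal X_\kappa$ and $S_n^{\rm GM}$, do not decrease $S_n^*$, and leave perfect forecasts unchanged. It therefore suffices to bound the wealth of steps 1 and 2 in terms of these quantities.

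*Claim 1.* Proposition 2.5 and the regret bound for VB-FTRL give

$$S_n^{\rm URM}\ge\frac1{2mn}\,e^{-O(\Lambda^3\rho)}S_n^* .$$

The same two results at horizons $k\le n$, together with the trivial bound $R_1\le\ln m$, give

$$R_k=O(m\Lambda),\qquad R_k=O(\Lambda^3k^{1/3}),\qquad R_k=O\big(\Lambda^3(\kappa k)^{1/4}\big).$$

Summing each bound separately shows that $\sum_{k\le n}R_k/k=O(\Lambda^3\rho)$. Theorem 2.2 now proves claim 1.

*Claim 2.* Let $S$ and $S'$ be the growth factors of the core and the floor account. Their portfolios $\mathbf b$ and $\mathbf b'$ satisfy $\frac1mb_j+\frac{m-1}mb'_j=\frac1m$. In every period, the weighted AM–GM inequality gives

$$(\mathbf b\cdot\mathbf y)^{1/m}(\mathbf b'\cdot\mathbf y)^{1-1/m}\ge\prod_jy_j^{1/m}.$$

Multiplying over the periods and using AM–GM again,

$$\tfrac1mS+\tfrac{m-1}mS'\ge S^{1/m}(S')^{1-1/m}\ge S_n^{\rm GM}.$$

Under perfect forecasts, the account that buys the top-ranked asset alone ends with $\frac{1-1/n}mS_n^{\rm OPT}$. Neither argument depends on the portfolios chosen by the mixture.

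*Claim 3.* We use the following fact on log-concave integration [15, 16]. Suppose a convex body in $\mathbb R^d$ has a membership oracle and lies between known concentric balls of radii $1$ and $R$. Let $f$ be concave and $L$-Lipschitz on it. Then the integral of $e^f$ over the body can be estimated within relative error $\alpha$, with probability $1-\delta$, in time polynomial in $d,R,L,1/\alpha$ and $\log(1/\delta)$. Kalai and Vempala [17] used log-concave sampling in a similar way to implement Cover's portfolio.

Rescale each return vector to have sum one. Each coordinate of (3) is a sum of polynomially many integrals over the polytopes $\Theta_{\mathbf w}$. These polytopes lie between $[1,4]^{\mathcal D}$ and $[-4,4]^{\mathcal D}$. The logarithm of each integrand, including the prior density, is concave. Its Lipschitz constant is polynomial in $m$ and $n$, because $v_j$ and $\mathbf v\cdot\mathbf y(i)$ are at least $1/(2mn)$.

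Estimate every integral with $\alpha=1/(4n)$, dividing the failure probability $\delta$ among them. When all estimates succeed, each normalized weight is at least $1-1/(2n)$ times its exact value. The mixture then loses at most a factor $2$ over all periods. ∎

**Corollary 2.6 (error dependence).** *Let $\eta(\mathbf y^n)$ be any error measure that is invariant under permuting periods and does not increase under corrections. Let $B$ be $S_n^{\rm OPT}$ or $S_n^{\rm GM}$. Let $c(t)$ be the supremum of all $c$ such that some strategy, told $\eta$ and $t$ in advance, earns at least $cB$ on every input in $\mathcal X_\kappa^n$ with $\eta\le t$. Then*

$$S_n^{\rm URM}\ge e^{-O(\Lambda^3\rho)}\,c\big(\eta(\mathbf y^n)\big)\,B\qquad\text{on }\mathcal X_\kappa^n .$$

*Proof.* For $0\le c<c(t)$, the function $cB\,\mathbf 1\{\eta\le t\}$ is a guarantee. Apply Theorem 2.4 with $t=\eta(\mathbf y^n)$. ∎

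This covers total Kendall distance, the number of missed winners, and the log-shortfall of the top pick. It also covers $-\ln\eta_n$, where $\eta_n$ is the quantity of [5] with its weights frozen at any element of $\mathcal M$.

**A faster variant.** The set $\mathcal M$ is the convex hull of the $m$ portfolios $\mathbf 1_{[k]}/k$, whose returns are prefix averages of $\mathbf y$. For known finite $\kappa$, exponentiated gradient [4] on these portfolios has regret $O(\kappa\sqrt{n\log m})$. By Theorem 2.2, it attains every guarantee within a factor $\exp(O(\kappa\sqrt{n\log m}))$, using $O(m)$ operations per period.

## 3 Lower bounds

The loss in Theorem 2.4 is optimal up to the factor $\Lambda^3$ in the exponent.

**Theorem 3.1.** *Let $\kappa\in[2,\infty]$. If a strategy satisfies $S_n\ge e^{-r}\Phi$ on $\mathcal X_\kappa^n$ for every guarantee $\Phi$, then $r\ge\rho/384-1$. For $1<\kappa<2$, the same holds with $1/384$ replaced by a positive constant depending on $\kappa$.*

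*Proof.* If $\kappa=\infty$, restrict to $\mathcal X_n$, which leaves $\rho$ unchanged. So assume that $\kappa$ is finite.

Put $\mu=2-1/\kappa$. Let $Q$ be the law under which the entries of $\mathbf y$ are independent, equal to $\kappa/\mu$ ("high") with probability $1/\kappa$, and equal to $1/\mu$ otherwise. Each entry has mean one. Hence every strategy has $\mathbb E_{Q^n}S_n=1$, and in particular $r\ge0$.

For a portfolio $\mathbf b$, the measure $P_{\mathbf b}(d\mathbf y)=(\mathbf b\cdot\mathbf y)\,Q(d\mathbf y)$ is a probability law, and

$$P_{\mathbf b}(y_j\text{ is high})=\frac1\kappa+gb_j,\qquad g=\frac{(\kappa-1)^2}{\kappa(2\kappa-1)}\in(0,1).$$

We have $g\ge1/6$ when $\kappa\ge2$. We will prove that $r\ge g\rho/64-1$.

Set $K=\lfloor g\rho/8\rfloor$, so that $2K\le m$. If $K=0$, there is nothing to prove. For $\omega\in\{0,1\}^K$ and $k\in[K]$, define

$$b^\omega_{2k-1}=\frac{2(K-k)+1+\omega_k}{2K^2},\qquad b^\omega_{2k}=\frac{2(K-k)+1-\omega_k}{2K^2},$$

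with all other entries zero. Each $\mathbf b^\omega$ belongs to $\mathcal M$ and has entries at most $1/K$.

Estimate $\omega_k$ from the fraction of periods in which $y_{2k-1}$ is high, by choosing the nearer of its two possible means. Under $P_{\mathbf b^\omega}^n$, this fraction has variance at most $(1/\kappa+1/K)/n$. The two means differ by $g/(2K^2)$. By Chebyshev's inequality, the probability of an error is at most

$$\frac{16}{g^2}\Big(\frac{K^4}{\kappa n}+\frac{K^3}n\Big)\le\frac{32}{g^2}\Big(\frac g8\Big)^3\le\frac18 .$$

Let $E_\omega$ be the event that the estimated vector is within Hamming distance $K/4$ of $\omega$. Markov's inequality gives $P^n_{\mathbf b^\omega}(E_\omega)\ge1/2$. Since $\prod_i\mathbf b^\omega\cdot\mathbf y(i)$ is a guarantee,

$$\mathbb E_{Q^n}[S_n\mathbf 1_{E_\omega}]\ge e^{-r}P^n_{\mathbf b^\omega}(E_\omega)\ge\tfrac12e^{-r}.$$

By Hoeffding's inequality, each outcome belongs to at most $2^Ke^{-K/8}$ of the events $E_\omega$. Summing over $\omega$ gives $\frac12e^{-r}\le e^{-K/8}$. Therefore $r\ge K/8-\ln2\ge g\rho/64-1$. ∎

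The restrictions in our definition of a guarantee are also necessary. Without any one of them, the loss in log-wealth is linear in $n$ once $m\ge\max\{n,5\}$.

**Proposition 3.2.** *Let $\kappa=\infty$, and suppose one strategy attains every guarantee within a factor $e^{-r}$.*

1. *If (G1) is dropped, then $r\ge n\ln\sum_{j=1}^m1/j$.*
2. *If (G2) is dropped, then $r\ge\ln\binom{n+m-1}{n}$.*
3. *Suppose guarantees may depend on the pairs $(\sigma(i),\mathbf x(i))$, with corrections acting on $\sigma(i)$. If $n\le(m-2)!$, then $r\ge n\ln2$.*

*Proof.* Fix the rankings. The wealth of any strategy, summed over all $m^n$ sequences of unit return vectors, equals one.

1. Consider the strategy that holds $\mathbf 1_{[j_i]}/j_i$ in period $i$. Its wealth satisfies (G2) and (G3), and equals $\prod_i1/j_i$ on $(\mathbf e_{j_1},\dots,\mathbf e_{j_n})$. Sum over all such sequences.

2. Let $T$ be the set of unit-vector sequences with prescribed counts. Betting in proportion to the remaining counts attains $\mathbf 1_T/|T|$, which satisfies (G1). The common strategy must therefore have total wealth at least $e^{-r}$ on each of the $\binom{n+m-1}n$ sets $T$.

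3. Choose rankings $\sigma(1),\dots,\sigma(n)$ that list assets $3,\dots,m$ in distinct relative orders. For $a\in\{1,2\}^n$, set $\mathbf x(i)=\mathbf e_{a_i}$. Corrections move only asset $a_i$, so they preserve those relative orders. A strategy that knows $a$ can read $i$ from the ranking, and earns $1$ on every reordering and correction of this input. The indicator of those inputs is thus a guarantee. Any single strategy earns at most $2^{-n}$ for some $a$. ∎

## 4 Conclusion

For ranking forecasts, the best constant rank-matching portfolio approximates the envelope of all monotone, order-invariant guarantees. One polynomial-time strategy approaches this envelope while keeping the geometric-mean floor. For $\kappa\ge2$, its loss in log-wealth is optimal up to polylogarithmic factors in all three regimes, $m$, $n^{1/3}$ and $(\kappa n)^{1/4}$.

The results are theoretical, and we report no experiments. The polynomial running time of URM has a large exponent, and the upper and lower bounds differ by a factor $O(\Lambda^3)$. We do not determine the sharp dependence on $\kappa$ as $\kappa\downarrow1$. We also do not treat transaction costs, under which the order of the periods matters.

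## References

[1] T. M. Cover. Universal portfolios. *Mathematical Finance*, 1(1):1–29, 1991.

[2] T. M. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Transactions on Information Theory*, 42(2):348–363, 1996.

[3] R. Jézéquel, D. M. Ostrovskii, and P. Gaillard. Efficient and near-optimal online portfolio selection. arXiv:2209.13932, 2022.

[4] D. P. Helmbold, R. E. Schapire, Y. Singer, and M. K. Warmuth. On-line portfolio selection using multiplicative updates. *Mathematical Finance*, 8(4):325–347, 1998.

[5] Z. Zhang, T. Zhao, and A. Y. Zomaya. Online portfolio selection with ML predictions. In *NeurIPS*, 2025.

[6] S. Im, R. Kumar, M. Montazer Qaem, and M. Purohit. Non-clairvoyant scheduling with predictions. In *SPAA*, 2021.

[7] S. Angelopoulos, C. Dürr, A. Elenter, and Y. Lefki. Overcoming brittleness in Pareto-optimal learning-augmented algorithms. arXiv:2408.04122, 2024.

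[8] D. Skachkov, D. Ponomaryov, Y. Dorn, and A. Demin. Optimal consistency, robustness, and smoothness for learning-augmented caching. arXiv:2612.49603.

[9] P. Afshani, J. Barbay, and T. M. Chan. Instance-optimal geometric algorithms. *Journal of the ACM*, 64(1), 2017.

[10] G. I. Shamir. Universal source coding for monotonic and fast decaying monotonic distributions. arXiv:0704.0838, 2007.

[11] J. Acharya, A. Jafarpour, A. Orlitsky, and A. T. Suresh. Efficient compression of monotone and m-modal distributions. In *ISIT*, 2014.

[12] W. Kotłowski, W. M. Koolen, and A. Malek. Online isotonic regression. In *COLT*, 2016.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[14] S. Agapiou, M. Dashti, and T. Helin. Rates of contraction of posterior distributions based on p-exponential priors. *Bernoulli*, 27(3), 2021.

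[15] D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. In *STOC*, 1991.

[16] L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In *FOCS*, 2006.

[17] A. Kalai and S. Vempala. Efficient algorithms for universal portfolios. *Journal of Machine Learning Research*, 3:423–440, 2002.

[18] M. Š. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73:331–355, 1967.

## A Technical appendix

*Proof of Lemma 2.3.* We use adaptive dyadic partitioning in the manner of Birman and Solomjak [18]. The splitting rule is chosen so that only $O(\Lambda)$ splits occur.

*Rounding.* Round $b_j$ up to a power of two, $\beta_j=2^{-a_j}\in[b_j,2b_j)$. The integers $a_j$ are nondecreasing and lie in $[0,\Lambda]$. Extend $\beta$ to length $2^h$, where $h=\lceil\log_2m\rceil$, by repeating its last entry. Since $\beta_m\le2/m$, the extended vector has sum at most $4$.

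For a dyadic interval $I\subseteq[2^h]$, put

$$\beta_I=\beta_{\min I},\qquad\Delta_I=a_{\max I}-a_{\min I}.$$

The numbers $\Delta_I$ sum to at most $\Lambda$ over any family of disjoint intervals.

*The partition.* Call $I$ *bad* if

$$\Delta_I\ge1\qquad\text{and}\qquad|I|\,\beta_I\,4^{\Delta_I}>1/\Lambda .$$

Every ancestor of a bad interval is bad, and no singleton is bad. The maximal intervals that are not bad therefore partition $[2^h]$. On each such interval $J$, set $w_j=\beta_J$. The vector $\mathbf w$ is nonincreasing and dominates $\beta$, and

$$\sum_{j\in J}\frac{w_j^3}{\beta_j^2}\le|J|\,\beta_J\,4^{\Delta_J}.$$

The intervals with $\Delta_J=0$ contribute at most $\sum_j\beta_j\le4$ in total. At most $\Lambda$ intervals have $\Delta_J\ge1$, and each contributes at most $1/\Lambda$. Since $b_j\ge\beta_j/2$, the restriction of $\mathbf w$ to $[m]$ satisfies (2).

*Counting the splits.* Call $I$ *heavy* if $|I|\beta_I>1/\Lambda$. Suppose a heavy interval of length $2^s$ does not contain $1$. Then every entry of the dyadic interval of the same length immediately to its left exceeds $2^{-s}/\Lambda$. The number of such heavy intervals, over all lengths, is therefore at most

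$$\sum_{s\ge0}2^{-s}\,\#\{j:2^{-s}<\Lambda\beta_j\}\le2\Lambda\sum_j\beta_j\le8\Lambda .$$

At most $\Lambda$ dyadic intervals contain $1$, so at most $9\Lambda$ intervals are heavy.

Every bad interval is a minimal bad interval $I$ or an ancestor of one. Any ancestor of $I$ that is at least $2\Delta_I$ levels higher is heavy. Hence at most $2\Delta_I$ intervals among $I$ and its ancestors are not heavy. Minimal bad intervals are disjoint, so at most $2\Lambda$ bad intervals are not heavy. In total, at most $11\Lambda$ intervals are bad.

*The family.* Consider all dyadic partitions of $[2^h]$ with at most $11\Lambda$ splits. For each, consider all nonincreasing assignments to its pieces of powers of two in $[1/(mn),1]$. Let $\mathcal W$ consist of the resulting vectors, restricted to $[m]$.

A partition is described by at most $22\Lambda+1$ bits, and a nonincreasing assignment by at most $12\Lambda+1$ bits. Thus $|\mathcal W|=2^{O(\Lambda)}$, and the family can be listed in time polynomial in $m$ and $n$. It contains the vector constructed above. ∎
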